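# The Cost of Switching Between Predicting and Clipping in Distributed Learning with Time Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized learning, an agent that receives an outdated model can either extrapolate it or discard it. The PC-ASGD algorithm of Wang et al. moves between these two options, called predicting and clipping, according to a schedule. Either option alone brings $N$ agents to consensus in polynomial time. We ask which schedules preserve this property. Under a delay $\tau$, a periodic schedule preserves it on all networks if and only if its least period divides $\tau$. Every other periodic schedule needs exponential time on some network of degree four with symmetric weights. We then determine how much slow switching helps. If each option is kept for at least $P$ steps, with $P$ large, the worst-case consensus time is $\exp\Theta\big(N\sqrt{\log(\tau+1)/(\alpha P)}\big)$ up to polynomial factors, where $\alpha$ bounds the weights of a connected set of reliable links from below. Independent random choices restore polynomial time, as does a small change to the clipping step.

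**Index Terms:** distributed learning; time delay; switching; dwell time; consensus.

## I. Introduction

Large models are often trained on data held by many machines. In a peer-to-peer architecture, each machine averages its model with those of its neighbors and takes a local gradient step. The speed of this averaging determines how far the local models drift apart. When some links are slow, part of the average is computed from outdated models.

PC-ASGD [1] offers two treatments of an outdated model. Its *predicting step* advances the model by a Taylor expansion, following [2]. Its *clipping step* leaves the model out of the average. A parameter $\theta_t$ combines the two. The consensus bound in [1, Lemma 1] permits any sequence $\theta_t$, and the experiments there compare constant, random and adaptive choices. This raises a question: *does the order of the predicting and clipping steps matter, or only their proportion?* We show that the order can change the consensus time from polynomial to exponential.

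**Related work.** Classical results on averaging with both switching and delay give convergence times exponential in $N$ [3], [4]. Polynomial bounds are known when only one of the two is present. Without delay, arbitrary switching among connected doubly stochastic matrices halves the squared error in $O(N^2/\alpha)$ steps [5]. Without switching, fixed delays cost a factor polynomial in the delay [6].

Exponential lower bounds are known for time-varying walks that are not doubly stochastic [7], [8], and the instability caused by changing stationary measures is studied in [9], [10]. Piecewise constant networks are considered in [11], where the issue is acceleration. To our knowledge, neither the classification nor the dwell-time law below was known. Table I compares the settings.

Three tools come from elsewhere. Our lower bounds use the mechanism of the flashing ratchet [12]. Our dwell-time upper bound uses the Lovász–Simonovits curve [13]. Our polynomial bounds use a quadratic comparison function, as in [5], [14], with the stationary weights identified in [6].

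**Table I. Comparison of consensus times**

| Setting | Switching | Delay | Bound |
|---|---|---|---|
| General weights [3], [4] | arbitrary | yes | exponential upper bound |
| Doubly stochastic [5] | arbitrary | no | polynomial |
| Doubly stochastic [6] | none | yes | polynomial |
| Equal-neighbor weights [7] | periodic | no | exponential lower bound |
| Symmetric (Theorem 1) | periodic | yes | polynomial if the least period divides $\tau$, otherwise $e^{\Omega(N)}$ |
| Symmetric (Theorem 2) | dwell time $P$ | yes | $\exp\Theta\big(N\sqrt{\log(\tau+1)/(\alpha P)}\big)$ |

**Contributions.** (i) We classify the periodic schedules that reach consensus in polynomial time on every network. (ii) We prove upper and lower bounds under a dwell-time constraint whose exponents match in $N$, $\tau$, $\alpha$ and $P$. A square wave attains the lower bound. (iii) We give two ways to avoid the slowdown. We also show that the slowdown occurs in PC-ASGD itself on smooth convex losses, so no polynomial correction makes the consensus bound of [1] valid for all schedules.

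## II. Formulation and Preliminaries

There are $N\ge2$ agents, with losses $f_i$, on an undirected graph. Each edge is *reliable* or *unreliable*. At time $t$, a reliable edge supplies the neighbor's model from time $t$. An unreliable edge supplies the model from time $t-\tau$, where $\tau\ge1$ is a fixed integer.

The predicting step uses a matrix $W=R+S$, where $S$ holds the weights of the unreliable edges and $R$ holds the rest. The clipping step uses a matrix $\tilde W$ supported on the diagonal and the reliable edges. Put $d=S\mathbf 1$ and $D=\operatorname{diag}(d)$.

**Assumption 1.** The matrices $W$ and $\tilde W$ are symmetric and stochastic, with diagonal entries at least $1/2$. The reliable edges whose weight is at least $\alpha>0$ in both matrices connect all agents.

We call such a system an *$\alpha$-network*. The analysis in [1] also requires both matrices to be connected.

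**Definition 1.** A *schedule* is a sequence $\theta_t\in[0,1]$ shared by all agents. It has *dwell time* $P$ if it takes values in $\{0,1\}$ and each maximal run of equal values has length at least $P$.

With $A_t=\theta_tR+(1-\theta_t)\tilde W$, the averaging part of the algorithm is

$$z_{t+1}=A_tz_t+\theta_tSz_{t-\tau},\qquad z_t\in\mathbb R^N. \tag{1}$$

Each new entry is a convex combination of earlier entries. The *history* at time $t$ is $(z_{t-\tau},\dots,z_t)$, and $\operatorname{osc}_t$ denotes its largest entry minus its smallest.

**Definition 2.** Let $\delta(s,t)$ be the supremum of $\operatorname{osc}_t/\operatorname{osc}_s$ over all nonconstant histories at time $s$. The *consensus time* $T_{\rm con}$ is the least $T$ such that $\delta(s,s+T)\le1/2$ for all $s\ge0$.

The coefficient $\delta$ is submultiplicative and at most one. Inequalities between vectors or matrices are entrywise. The letters $c$ and $C$ denote positive absolute constants.

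## III. PC-ASGD

### A. Algorithm Design

Let $g_t^i$ be the stochastic gradient of agent $i$ at $x_t^i$, and set $x_t=0$ for $t\le0$. With step size $\eta$ and $\lambda\in[0,1]$, Algorithm 1 of [1] is

$$x_{t+1}=A_tx_t+\theta_tSx_{t-\tau}-\eta e_t, \tag{2}$$

$$e_t^i=g_t^i+\theta_t\sum_kS_{ik}\sum_{r=0}^{\tau-1}\Big[g^k_{t-\tau}+\lambda\, g^k_{t-\tau}\odot g^k_{t-\tau}\odot(x^i_{t-\tau+r}-x^i_{t-\tau})\Big].$$

Thus $\theta_t=1$ predicts and $\theta_t=0$ clips.

The two modes preserve different averages. Clipping gives every agent equal weight. Predicting gives agent $i$ total weight $1+\tau d_i$, because its past values are still in transit. Switching changes the weights back and forth, and this can carry influence steadily in one direction.

### B. A Variant

We also consider *clipping with substitution*, in which an agent replaces each discarded model by its own model of the same age:

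$$x^i_{t+1,\rm cli}=\sum_jR_{ij}x_t^j+d_i\,x^i_{t-\tau}-\eta g_t^i. \tag{3}$$

The agent already stores $x^i_{t-\tau}$ for the Taylor term. For this variant, $A_t$ is replaced by $R$, and $\theta_tS$ by $\theta_tS+(1-\theta_t)D$, in (1) and (2). The term $e_t$ is unchanged.

## IV. Convergence Analysis

We first relate the consensus time to the disagreement during training. The proofs for this section are in the Appendix. Write $y_t=\frac1N\sum_ix_t^i$.

**Lemma 1 (Consensus).** Let the schedule be deterministic, and suppose that $\mathbb E\max_i\|e_t^i\|\le\Gamma$ for all $t$. Then

$$\mathbb E\|x_t^i-y_t\|\le4\eta\,\Gamma\,T_{\rm con}.$$

With the bounds $G$ and $B$ that [1] assumes for the gradients and the compensated gradients, one may take $\Gamma=G+\tau B$. For a large absolute constant $C_0$, define

$$T_0=\big\lceil C_0\,\tau\,(N^2/\alpha+\tau^2)\log(N\tau/\alpha)\big\rceil.$$

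**Theorem 1 (Periodic schedules).** Let $\theta$ be a periodic schedule.

(a) If $\theta_{t+\tau}=\theta_t$ for all $t$, then $T_{\rm con}\le T_0$ on every $\alpha$-network.

(b) Otherwise there is $\gamma>0$, depending on $\theta$ and $\tau$, such that for every large $N$ some $\frac18$-network of maximum degree at most four has $T_{\rm con}\ge e^{\gamma N}$. Its positive weights are bounded below independently of $N$.

*Remark 1.* Most experiments in [1] use $\tau=20$. At this delay, predicting at every second step is safe on all networks, while predicting at every third step can be exponentially slow. At $\tau=21$ the conclusions are reversed.

Theorem 1(b) applies however long the period is. The next result gives the dependence of the exponent on the switching speed.

**Theorem 2 (Dwell time).** Put

$$\mathcal X=N\sqrt{\frac{\log(\tau+1)}{\alpha P}}.$$

(a) If $P\ge2(\tau+2)^3$, then every schedule with dwell time $P$, periodic or not, satisfies

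$$\log T_{\rm con}\le C\mathcal X+C\log(N\tau/\alpha)$$

on every $\alpha$-network.

(b) For each $\tau\ge1$ and $\alpha\le1/8$ there is $P_0(\tau,\alpha)$ with the following property. For all $P\ge P_0$ and all $N$, the schedule that alternates $P$ clipping steps with $P$ predicting steps satisfies

$$\log T_{\rm con}\ge c\mathcal X-C\log(\tau+1)$$

on some $\alpha$-network.

*Remark 2.* For fixed $\tau$ and $\alpha$, a dwell time guarantees polynomial consensus time if and only if $P=\Omega(N^2/\log^2N)$. Both lower bounds use the simplest form of clipping, $\tilde W=R+D$, in which the discarded weight returns to the agent's current model.

**Theorem 3 (Two remedies).** On every $\alpha$-network:

(a) If the $\theta_t$ are independent and have a common mean, then $\mathbb E\,\delta(s,s+T_0)\le1/2$ for all $s$.

(b) With the clipping step (3), $T_{\rm con}\le T_0$ for every schedule.

Lemma 1 then holds with $T_0$ in place of $T_{\rm con}$. In (a) this requires the schedule to be independent of the gradient samples. In (b) the common schedule may be chosen adaptively.

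## V. Verification Using Simple Functions

We verify analytically that the slowdown affects the full algorithm (2), including its Taylor term. The networks in both lower bounds consist of two mirror-image arms. Give the agents on the right and left arms, respectively, the scalar losses

$$f_+(x)=\tfrac14\sqrt{1+(x-2)^2},\qquad f_-(x)=\tfrac14\sqrt{1+(x+2)^2}.$$

These losses are smooth, convex and coercive, and their sum is minimized at $0$. We use exact gradients.

**Proposition 1.** Let $\theta$ be as in Theorem 1(b). There is $\gamma'>0$ such that the following holds on the networks of that theorem, for infinitely many $N$ and all $e^{-\gamma'N}\le\eta\le1/\tau$. The iterates of (2) stay in $[-2,2]$ and satisfy $y_t=0$, but $|x_t^i|>1$ for some $i$ and $t$.

In this example each gradient and each bracketed term of $e_t$ is at most $1/2$ in absolute value. Both matrices are positive definite, with spectral gap $\Omega(N^{-2})$. The bound in [1, Lemma 1] would therefore give disagreement at most $\eta\cdot\mathrm{poly}(N)$, which Proposition 1 contradicts. The discrepancy comes from the compact form used in [1], which treats the outdated models in the averaging term as current ones.

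## VI. Conclusion

Under delay, switching between two symmetric averaging rules can be exponentially slower than using either one. We have identified the safe periodic schedules and determined the worst-case exponent under a dwell-time constraint, up to absolute constants.

The results concern consensus under a common schedule and a connected reliable graph. They do not cover the agent-by-agent cosine rule of [1] or disconnected reliable clusters. We have not estimated the threshold $P_0(\tau,\alpha)$.

## Appendix A. Additional Analysis

**Periodic lines.** A *pattern* is a symmetric nonnegative matrix $S$ on $\{1,\dots,m\}$ with row sums at most $1/8$ and with $S_{ij}=0$ for $|i-j|\le1$. Repeat it on each *cell* $\{km+1,\dots,km+m\}$ of $\mathbb Z$. Join consecutive integers by reliable edges of weight $\alpha\le1/8$. Let $\tilde W$ be the resulting lazy walk, and put $R=\tilde W-D$. All diagonal entries are at least $5/8$.

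A *barrier* with parameters $\beta\in(0,1)$ and $K\ge1$ is a function $\zeta_t(i)$ such that

$$\zeta_{t+1}\ge A_t\zeta_t+\theta_tS\zeta_{t-\tau},\qquad K^{-1}\beta^k\le\zeta_t\le K\beta^k\ \text{ on cell }k.$$

**Folded networks.** Take a path of $N\ge2m$ agents with edge weight $\alpha$, and let $n=\lfloor N/(2m)\rfloor$. The last $nm$ agents form the right arm. They are labelled $1,\dots,nm$ and carry cells $0,\dots,n-1$. The first $nm$ agents carry the mirror image. Any remaining agents have only reliable edges. Each endpoint adds the weight of its missing neighbor to its diagonal entry. This is an $\alpha$-network.

**Lemma 2.** Suppose that a barrier exists, and put $\nu=K^2\beta^{n-1}$. Then the folded network has $T_{\rm con}\ge1/(8\nu)$.

*Proof.* On the right arm define

$$u_t=K\zeta_t+\nu\max(t,0). \tag{4}$$

This is a supersolution of the finite recursion (1) at sites $2,\dots,nm$. Indeed, the equations there agree with those on $\mathbb Z$ except at $nm$, where the extra term is at most $\alpha K\zeta_t(nm)\le\nu$. Also $u\ge0$, $u_t(1)\ge1$, and $u_t(nm)\le(t+1)\nu$ for $t\ge0$.

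Start (1) from the history that is $1$ on the left arm and $0$ elsewhere. Since $0\le z\le1$, induction gives $z\le u$ on the right arm. The same argument applies to $1-z$ on the left arm. Hence $\operatorname{osc}_t\ge1-2(t+1)\nu$, and $2T_{\rm con}\ge T_{\rm con}+1\ge1/(4\nu)$. ∎

## Appendix B. Additional Proof

### A. Polynomial Bounds

*Proof of Lemma 1.* By linearity, $x$ is a sum over $s$ of solutions of (1) started at time $s+1$ from the history $(0,\dots,0,-\eta e_s)$. Projecting on unit vectors gives

$$\|x_t^i-x_t^j\|\le2\eta\sum_{s<t}\delta(s+1,t)\max_k\|e_s^k\|. \tag{5}$$

Submultiplicativity gives $\sum_{s<t}\delta(s+1,t)\le2T_{\rm con}$. Take expectations and average over $j$. ∎

*Proof of Theorems 1(a) and 3.* In all three cases the recursion has the form $z_{t+1}=A_tz_t+S_tz_{t-\tau}$. The matrices are symmetric and nonnegative, with $S_t\mathbf1=q_td$ and $A_t\mathbf1=\mathbf1-q_td$. Here $q_t=\theta_t$, or $q_t=1$ for the variant (3). The matrices are independent over time, and $p_t=\mathbb Eq_t$ satisfies $p_{t+\tau}=p_t$.

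Write $\|z\|_D^2=z^\top Dz$, and define

$$\mathcal E_t(a)=\|z_t-a\mathbf1\|^2+\sum_{r=1}^\tau p_{t+\tau-r}\|z_{t-r}-a\mathbf1\|_D^2,\qquad \mathcal E_t=\min_a\mathcal E_t(a).$$

Apply the variance identity to the convex combination defining each $z_{t+1}^i$, and sum over $i$. This gives

$$\mathcal E_{t+1}(a)-\mathcal E_t(a)=(p_t-q_t)\big(\|z_t-a\mathbf1\|_D^2-\|z_{t-\tau}-a\mathbf1\|_D^2\big)-\Delta_t,$$

where $\Delta_t\ge\sum_{i,j}(A_t)_{ij}(z_t^j-z_{t+1}^i)^2$ does not depend on $a$. The first term has conditional mean zero. With $\bar\Delta=\sum_{s=t}^{t+\tau-1}\Delta_s$, it follows that

$$\mathbb E\mathcal E_{t+\tau}\le\mathbb E\mathcal E_t-\mathbb E\bar\Delta. \tag{6}$$

The diagonal terms give $\|z_{s+1}-z_s\|^2\le2\Delta_s$. Along a simple path of reliable edges of weight at least $\alpha$, the squared increments of $z_s$ sum to at most $2\Delta_s/\alpha$. Therefore $(z_s^i-z_s^1)^2\le2N\Delta_s/\alpha$.

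Choose $s^*\in[t,t+\tau-1]$ with $\Delta_{s^*}\le\bar\Delta/\tau$, and take $a=z^1_{s^*}$. Then

$$\sum_{s=t}^{t+\tau}\|z_s-a\mathbf1\|^2\le(\tau+1)\Big(\frac{4N^2}{\alpha\tau}+4\tau\Big)\bar\Delta\le J\bar\Delta,\qquad J=8(N^2/\alpha+\tau^2).$$

So $\mathcal E_{t+\tau}\le J\bar\Delta$ and $\operatorname{osc}^2_{t+\tau}\le2J\bar\Delta$. By (6),

$$\mathbb E\mathcal E_{t+\tau}\le(1+1/J)^{-1}\mathbb E\mathcal E_t,\qquad \mathbb E\operatorname{osc}^2_{t+\tau}\le2J\,\mathbb E\mathcal E_t.$$

A history with entries in $[0,1]$ is a combination, with coefficients in $[0,1]$, of $N(\tau+1)$ indicator histories. Each of these has energy at most one. Thus

$$\mathbb E\,\delta(s,s+(k+1)\tau)\le N(\tau+1)\sqrt{2J}\,(1+1/J)^{-k/2},$$

which proves the three bounds.

The last assertions of Theorem 3 follow from (5). In case (a), $e_s$ is independent of $\delta(s+1,t)$, and disjoint blocks of the schedule are independent. In case (b), the bound on $\delta$ holds for every realized schedule. ∎

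### B. The Upper Bound Under Dwell Time

For $z\ge0$, let $I_z(s)$ be the sum of its $s$ smallest entries, interpolated linearly on $[0,N]$. This function is convex, and

$$I_z(s)=\min\Big\{\langle u,z\rangle:\ 0\le u\le\mathbf1,\ \sum_iu_i=s\Big\}.$$

We show that clipping diffuses this curve, while a whole predicting run lowers it by at most a factor polynomial in $\tau$. The first lemma is the argument of [13].

**Lemma 3.** For integers $0<s<N$,

$$I_{\tilde Wz}(s)\ge\alpha I_z(s-1)+(1-2\alpha)I_z(s)+\alpha I_z(s+1).$$

The values at $0$ and $N$ are unchanged.

*Proof.* Let $|Y|=s$, let $u=\tilde W\mathbf1_Y$, and let $h\ge\alpha$ be the total weight leaving $Y$. We have $u\ge1/2$ on $Y$ and $u\le1/2$ elsewhere. Thus $u$ is the mean of $\min(2u,1)$ and $(2u-1)_+$, whose entries sum to $s+2h$ and $s-2h$. By convexity,

$$\langle\mathbf1_Y,\tilde Wz\rangle\ge\tfrac12I_z(s+2h)+\tfrac12I_z(s-2h)\ge\tfrac12I_z(s+2\alpha)+\tfrac12I_z(s-2\alpha).$$

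Since $2\alpha\le1$, the last expression is the stated one. The endpoint values are unchanged because $\tilde W$ preserves sums. ∎

**Lemma 4.** Let $H$ be symmetric and nonnegative, with $\rho\mathbf1\le H\mathbf1\le\mathbf1$. Then $I_{H^2z}\ge\frac{\rho^3}6I_z$ for all $z\ge0$.

*Proof.* We have $z=\int_0^\infty\mathbf1_{\{z>y\}}\,dy$ and $I_z(s)=\int_0^\infty(|\{z>y\}|+s-N)_+\,dy$. It therefore suffices to show that

$$\langle H\mathbf1_X,H\mathbf1_Y\rangle\ge\tfrac{\rho^3}6(|X|+|Y|-N)$$

whenever $|X|+|Y|>N$.

Let $E=X\cap Y$, and let $F$ be the complement of $X\cup Y$. Then $|E|-|F|=|X|+|Y|-N>0$. Let $a,b,e,f,r$ be the images under $H$ of $\mathbf1_X,\mathbf1_Y,\mathbf1_E,\mathbf1_F,\mathbf1$. In every coordinate, $a,b\ge e$ and $a+b-e=r-f\ge e$. Hence $ab\ge e(r-f)$.

In a coordinate where $e\ge\rho f/2$, we have $r-f\ge\rho f/2$, and so $r-f\ge\rho r/(2+\rho)\ge\rho^2/3$. It follows that

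$$ab\ge\tfrac{\rho^2}3\,(e-\rho f/2).$$

This also holds in the other coordinates, where the right side is negative. Summing, and using $\sum_ie_i\ge\rho|E|$ and $\sum_if_i\le|F|\le|E|$, gives $\langle a,b\rangle\ge\rho^3|E|/6$. ∎

**Lemma 5.** Suppose that the history at time $t$ is nonnegative and that the next $Q\ge2(\tau+2)^3$ steps predict. Then $I_{z_{t+Q}}\ge\kappa I_{z_t}$, where $\kappa=(\tau+1)^{-C}$.

*Proof.* Give the letter $R$ length $1$ and the letter $S$ length $\tau+1$. Let $H_n$ be the sum of all matrix products of total length $n$. Reversing the products shows that $H_n$ is symmetric. Unrolling (1) gives $z_{t+Q}\ge H_Qz_t$. Also

$$H_{2n}\ge H_n^2,\qquad H_{2n+1}\ge H_nRH_n\ge\tfrac12H_n^2.$$

By Lemma 4, it remains to prove $(c/\tau)\mathbf1\le H_n\mathbf1\le\mathbf1$ for $n\ge(\tau+2)^3$.

Consider a walker that jumps from $i$ to $j$ in time $1$ with probability $R_{ij}$, and in time $\tau+1$ with probability $S_{ij}$. Then $(H_n\mathbf1)_i$ is the probability that some jump ends exactly at time $n$. This proves the upper bound.

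Since $R\ge I/2$, we may generate each jump by first tossing a fair coin, which on heads makes the walker idle for one time unit. Let $\ell_k$ be the total duration of the first $k$ non-idle jumps. Let $Y_k$ be the number of idle jumps before the $k$th non-idle one. It is a sum of $k$ independent geometric variables of mean one, and it is independent of the sequence $(\ell_j)$. The local central limit theorem gives

$$\Pr(Y_k=y)\ge c/\sqrt k\qquad\text{for integers } y \text{ with } |y-k|\le\sqrt k.$$

Condition on $(\ell_j)$, and let $k_0$ be the first $k$ with $\ell_k+k\ge n$. The increments of $\ell_k+k$ are at most $\tau+2$, so $k_0\ge(\tau+2)^2$. The first $\lfloor\sqrt{k_0}/(\tau+2)\rfloor$ indices $k\ge k_0$ satisfy $k\le2k_0$ and $|n-\ell_k-k|\le\sqrt{k_0}$. The corresponding events $\{\ell_k+Y_k=n\}$ are disjoint, and their probabilities sum to at least $c/\tau$. ∎

*Proof of Theorem 2(a).* Set $a=\mathcal X/N$ and $k=\lceil2(\mathcal X+1)/\log(\tau+1)\rceil$. Let $\xi$ be the walk on $\{0,\dots,N\}$ that starts at $1$, moves each way with probability $\alpha$, and is absorbed at the ends. Denote its absorption time by $\varsigma$. Put

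$$\mu=1+2\alpha(\cosh a-1)\ge1+\alpha a^2\ge e^{\alpha a^2/2},$$

where we used $\alpha a^2\le1$. Optional stopping for $\xi_t$ and for $\mu^{-t}\sinh(a\xi_t)$ gives

$$\Pr(\xi_\varsigma=N)=\frac1N,\qquad \mathbb E[\mu^{-\varsigma};\,\xi_\varsigma=N]=\frac{\sinh a}{\sinh aN}\ge\frac{e^{-\mathcal X}}N.$$

Since $\mu^{-kP}\le e^{-\mathcal X-1}$, for every $n\ge kP$ we obtain

$$\Pr(\xi_n=N)\ge\frac{e^{-\mathcal X}-\mu^{-kP}}N\ge\frac{e^{-\mathcal X}}{2N}. \tag{7}$$

Consider $2k+1$ consecutive runs that begin and end with clipping. Start them from a history in $[0,1]$ whose last vector has mean $\bar z$. At each of the last $\tau+1$ times, $k$ predicting runs and at least $kP$ clipping steps have been completed. At these times, Lemmas 3 and 5 and (7) give

$$\min_iz^i=I_z(1)\ge q\bar z,\qquad q=\tfrac12\kappa^ke^{-\mathcal X}.$$

The same argument for $\mathbf1-z$ gives $\max_iz^i\le1-q(1-\bar z)$. These runs therefore multiply the oscillation by at most $1-q$.

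Every interval of $(2k+4)T_0$ steps contains either such a sequence of runs or $T_0$ consecutive steps of one kind. In the latter case the oscillation halves, by Theorem 1(a). Hence $T_{\rm con}\le(2k+4)T_0\lceil1/q\rceil$. Finally, $\log(1/q)\le C\mathcal X+C\log(\tau+1)$. ∎

### C. The Lower Bound for Periodic Schedules

*Proof of Theorem 1(b).* Let $\theta$ have period $p$, and extend it to $\mathbb Z$. Take $\alpha=1/8$ and $S=\varepsilon S^0$, where the $m$-periodic matrix $S^0$ is chosen below. Put $d^0=S^0\mathbf1$ and $D^0=\operatorname{diag}(d^0)$. Then

$$A_th_t+\theta_tSh_{t-\tau}-h_{t+1}=(\mathcal L_0h+\varepsilon\mathcal L_1h)_t,$$

where

$$(\mathcal L_0h)_t=\tilde Wh_t-h_{t+1},\qquad(\mathcal L_1h)_t=\theta_t(S^0h_{t-\tau}-D^0h_t).$$

**Step 1: the drift.** Let $b_i=\sum_jS^0_{ij}(j-i)$. This function is $m$-periodic and has mean zero, so the series

$$\chi_t=\sum_{n\ge0}\theta_{t-1-n}\tilde W^nb$$

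converges. It satisfies $(\mathcal L_0\chi)_t=-\theta_tb$.

Let $v$ be the mean of $\mathcal L_1\chi$ over one period in space and time. The symbol of $\tilde W$ is $\frac34+\frac14\cos\omega$. By Fourier expansion, $\mathcal L_0$ is therefore invertible on doubly periodic functions of mean zero. Choose a doubly periodic $\chi'$ with $\mathcal L_0\chi'=v-\mathcal L_1\chi$. Then $h_t(i)=i+\varepsilon\chi_t(i)+\varepsilon^2\chi'_t(i)$ satisfies

$$(\mathcal L_0+\varepsilon\mathcal L_1)h=\varepsilon^2v+\varepsilon^3\mathcal L_1\chi'. \tag{8}$$

**Step 2: a pattern with $v>0$.** Let $r_n$ be the time average of $\theta_t\theta_{t-n}$, and put $a_n=r_{n+1+\tau}-r_{n+1}$. By the symmetry of $S^0$,

$$mv=\sum_{n\ge0}a_n\sum_{i=1}^md_i^0(\tilde W^nb)_i.$$

The sequence $a_n$ is $p$-periodic with mean zero. It is not identically zero, because the hypothesis on $\theta$ gives

$$a_{p-1}=r_\tau-r_0=-\frac1{2p}\sum_{t=1}^p(\theta_t-\theta_{t-\tau})^2<0.$$

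Consequently

$$\Psi(x)=\sum_{n\ge0}a_nx^n=\frac{\sum_{n<p}a_nx^n}{1-x^p}$$

is a nonzero rational function with a removable singularity at $1$. The Fourier coefficients $\psi(j)$ of $\Psi(\frac34+\frac14\cos\omega)$ are thus even in $j$ and decay exponentially, and $\psi(q)\ne0$ for some $q\ge0$. Since $b$ has mean zero,

$$mv=\sum_{i=1}^m\sum_{j\in\mathbb Z}d_i^0\,\psi(i-j)\,b_j.$$

Take $m=5M+q$, and let $S^0$ consist of the two unit-weight edges $\{M,2M\}$ and $\{2M+q,4M+q\}$. Their four endpoints contribute $M,-M,2M,-2M$ to $b$, and each contributes $1$ to $d^0$. We count them separately even when $q=0$.

Pairing each endpoint with itself contributes zero in total. The two middle endpoints, paired in both orders, contribute $M\psi(q)$. All other pairs are at distance at least $M$. Thus $mv=M\psi(q)+o(1)$ as $M\to\infty$, and $v\ne0$ for large $M$. Reflecting the pattern changes the sign of $v$, so we may assume $v>0$.

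**Step 3: the barrier.** Fix $\varepsilon\le1/16$ so small that (8) is at least $\varepsilon^2v/2$ everywhere. The differences between $h_{t+1}(i)$ and the values averaged in the equation for $(t+1,i)$ are uniformly bounded. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, the function $\zeta=e^{-sh}$ is a supersolution for small $s>0$. As $h_t(i)-i$ is bounded, $\zeta$ is a barrier with $\beta=e^{-sm}$. Neither $\beta$ nor $K$ depends on $N$, and Lemma 2 completes the proof. ∎

### D. The Lower Bound Under Dwell Time

*Proof of Theorem 2(b).* We choose a small absolute constant $\varepsilon$, and then a large absolute constant $C_1$. Constants in $O(\cdot)$ are absolute and independent of both. The symbol $o(1)$ refers to $P\to\infty$ with $\tau$ and $\alpha$ fixed. Set

$$b=\varepsilon^2\sqrt\tau,\qquad\beta=\frac1{1+b},\qquad\Lambda=b\beta\tau,\qquad L=C_1\sqrt{\log(\tau+1)}\ge1.$$

Then

$$1-\beta=b\beta,\qquad b(1+b)\le4\Lambda,\qquad b^2\le2\varepsilon^2\Lambda. \tag{9}$$

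Let $\sigma=\sqrt{2\alpha P}$, $\ell=\lceil L\sigma\rceil$, $w=\lceil\varepsilon\sigma\rceil$, $m=2\ell+w$ and $t_0=\lfloor P^{1/8}\rfloor$.

Cell $0$ consists of a *core* $\mathcal C=\{1,\dots,2\ell\}$ followed by a *gap* of $w$ sites. Put $\bar d_i=1/(16\tau)$ on the first half of the core and $\bar d_i=1/8$ on the second half. The pattern is

$$S_{ij}=\frac{\bar d_i\bar d_j}{\sum_{k\in\mathcal C}\bar d_k}\qquad(i,j\in\mathcal C,\ |i-j|\ge2),$$

and is zero elsewhere. Thus $d_i=\bar d_i+O(1/\ell)$ on $\mathcal C$. On the two halves, $1+\tau\bar d_i$ equals $\mu_0=17/16$ and $\mu_1=1+\tau/8$, and $\tau/16\le\mu_1-\mu_0\le\tau/8$.

Let $U=\beta^k$ on cell $k$. Start from $z_{-P}=U$, clip until time $0$, and predict until time $P$. At all times $z_t(i+m)=\beta z_t(i)$. We will prove that $z_P\le U$, by following the weighted core average

$$\bar z_t=\frac1Z\sum_{i\in\mathcal C}\Big(z_t(i)+d_i\sum_{r=1}^\tau z_{t-r}(i)\Big),\qquad Z=\sum_{i\in\mathcal C}(1+\tau d_i).$$

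Note that $Z/\sigma\to L(\mu_0+\mu_1)>\tau/8$.

**Step 1: clipping lowers the core average.** The displacement $\xi$ of at most $P$ steps of the $\tilde W$-walk satisfies

$$\mathbb Ee^{s\xi}\le e^{s^2\sigma^2}\qquad(|s|\le1). \tag{10}$$

Let $\bar\Phi$ be the standard normal tail function. By the central limit theorem and (10), $z_t(i)=u(i/\sigma)+o(1)$ uniformly for $-\tau\le t\le0$ and $|i|\le2m$. Here, with $\bar m=2L+\varepsilon$,

$$u(y)=1+b\sum_{k\ge0}\beta^{-k}\bar\Phi(y+k\bar m)-b\sum_{k\ge1}\beta^k\bar\Phi(k\bar m-y).$$

We have $\beta^{-1}\le\tau+1$ and $\bar\Phi(x)\le e^{-x^2/2}$ for $x\ge0$. So $C_1$ can be chosen, independently of $\tau$, such that $\bar\Phi(L)\le\varepsilon\beta/L$ and

$$\big|u(y)-1-b\bar\Phi(y)+b\beta\bar\Phi(\bar m-y)\big|\le\varepsilon b\beta/L\qquad(0\le y\le\bar m).$$

For small $\varepsilon$ this gives $\beta<u<\beta^{-1}$ on $[0,\bar m]$ and $u\le1-b\beta/3$ on $[2L,\bar m]$. Hence, for large $P$,

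$$\begin{aligned}&\beta\le z_t(i)\le\beta^{-1}&&(-\tau\le t\le0,\ -t_0\le i\le m),\\&z_0\le1-b\beta/4&&\text{on the gap}.\end{aligned} \tag{11}$$

Put $\varkappa=\int_0^L\bar\Phi\in[0.3,0.4]$. Integrating over the two halves of the core gives

$$\lim_{P\to\infty}\frac{Z(\bar z_0-1)}\sigma=\mu_0\int_0^L(u-1)+\mu_1\int_L^{2L}(u-1)=\varkappa(\mu_0b-\mu_1b\beta)+O(\varepsilon\Lambda).$$

Since $b=b\beta+b^2\beta$, (9) shows that for large $P$,

$$\frac{Z(1-\bar z_0)}\sigma=\Lambda'+O(\varepsilon\Lambda),\qquad\Lambda'=\varkappa(\mu_1-\mu_0)b\beta\in\Big[\frac\Lambda{60},\frac\Lambda{20}\Big]. \tag{12}$$

**Step 2: predicting equalizes the core.** Let $t_0\le t\le P$ and $i\in\mathcal C$. Unroll (1) to write $z_t(i)$ as an average of the history at time $t-t_0$. Only sites within distance $t_0<w$ of $\mathcal C$ occur. We claim that the weights differ from those of $\bar z_{t-t_0}$ by $o(1)$ in total variation, uniformly in $i$ and $t$.

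The weights are the law of the position and the overshoot of the walker from Lemma 5, stopped at the first jump that ends at or after time $t_0$. Until its first $S$-jump, the walker moves as a recurrent nearest-neighbor walk. Each visit to $i$ produces an $S$-jump with probability at least $1/(32\tau)$. An $S$-jump therefore occurs before time $t_0/2$ with probability $1-o(1)$.

At a total variation cost $O(t_0/\ell)$, replace the destinations of all $S$-jumps by independent samples with law proportional to $\bar d$. With probability $1-O(t_0^2/\ell)=1-o(1)$, none of them is within $t_0$ of an end of either half. After the first $S$-jump, we may thus close each half into a cycle, at a further cost $o(1)$.

In this modified process, record the half containing the destination of the current jump and the remaining time $r\in\{0,\dots,\tau\}$ of that jump. Given this pair, the destination is uniform in its half. The pair is an irreducible aperiodic Markov chain that does not depend on $P$. Its stationary weights are proportional to $1$ for $r=0$, and to the value of $\bar d$ on the half for each $r\ge1$. The chain runs for at least $t_0/2\to\infty$ steps, which proves the claim.

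**Step 3: the core average stays below one.** We prove by induction that $\beta\le z_t\le\beta^{-1}$ on $\mathcal C$ for $0\le t\le P$. For $t<t_0$ this follows from (11). Let $t\ge t_0$, and assume it at all earlier times.

A gap has only reliable edges. The maximum principle and the relation $z_s(i+m)=\beta z_s(i)$ give $\beta^2\le z_s\le\beta^{-1}$ on cell $0$ for $-\tau\le s<t$. On $\mathcal C$ and its two adjacent gaps we therefore have

$$|z_s-1|\le\beta^{-2}-1\le8\Lambda\qquad(-\tau\le s<t). \tag{13}$$

Step 2 now yields

$$z_s(i)=\bar z_{s-t_0}+o(1)\qquad(i\in\mathcal C,\ t_0\le s\le t). \tag{14}$$

Let $\varphi$ equal $1$ on $\mathcal C$, decrease linearly to $0$ at the sites $-w$ and $m+1$, and vanish beyond them. Define

$$M_s=\sum_i\varphi(i)\big(z_s(i)-1\big)+\sum_{r=1}^\tau\sum_{i\in\mathcal C}d_i\big(z_{s-r}(i)-1\big).$$

By (13), $M_s=Z(\bar z_s-1)+O(\varepsilon\Lambda\sigma)$ for $0\le s<t$. The unreliable edges cancel in the increment of $M_s$, and summation by parts leaves

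$$\begin{aligned}M_{s+1}-M_s&=\frac\alpha{w+1}\big[z_s(-w)+z_s(m+1)-z_s(1)-z_s(2\ell)\big]\\&=\frac{\alpha b}{w+1}\big[z_s(2\ell)-\beta z_s(1)\big].\end{aligned}$$

The first $t_0$ increments total $o(1)$. By (14), each increment with $t_0\le s<t$ has absolute value at most $\frac\alpha{w+1}(b^2+o(1))$. Since $\alpha P/(w+1)\le\sigma/(2\varepsilon)$, (9) bounds their total by $O(\varepsilon\Lambda\sigma)$. With (12), we obtain

$$Z(1-\bar z_s)/\sigma=\Lambda'+O(\varepsilon\Lambda)\qquad(0\le s<t).$$

Fix $\varepsilon$ so that the right side lies in $[\Lambda/100,\Lambda/16]$. Then

$$1-b\beta/2\le\bar z_s\le1-2\delta_0$$

for some $\delta_0\in(0,b\beta/4]$ independent of $P$, $s$ and $t$. By (14), for large $P$,

$$\beta\le z_t\le1-\delta_0\quad\text{on }\mathcal C. \tag{15}$$

This closes the induction and proves (15) for all $t_0\le t\le P$.

**Step 4: the gap ends below one.** By (11), $z_{t_0}\le1-\delta_0$ at all but at most $2t_0$ sites of the gap. At the exceptional sites, $z_{t_0}\le\beta^{-1}$. From time $t_0$ on, both boundary values of the gap are at most $1-\delta_0$, by (15). Comparison with the walk on $\mathbb Z$ gives, on the gap,

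$$z_P\le1-\delta_0+2t_0\beta^{-1}\max_j\tilde W^{P-t_0}(0,j)=1-\delta_0+o(1),$$

because the maximum is $O(1/\sigma)$. Together with (15), this proves $z_P\le U$ for large $P$.

**Step 5: the barrier.** Let $\zeta$ repeat $z_{-P},\dots,z_{P-1}$ with period $2P$, starting at time $0$. Since $z_P\le U=z_{-P}$ and clipping uses no past values, $\zeta$ is a supersolution for the square-wave schedule.

During predicting, $\beta^2\le\zeta\le\beta^{-1}$ on cell $0$. During clipping, $\zeta\ge1/2$ on cell $0$, because $U$ is nonincreasing and the walk is symmetric. For the upper bound during clipping, use $U(i+j)\le\beta^{j/m-1}$ for $i$ in cell $0$, and apply (10) with $s=-\log(1+b)/m$. Since $s^2\sigma^2\le\log(1+b)$, this gives $\zeta\le\beta^{-2}$.

Thus $\zeta$ is a barrier with $K=2\beta^{-2}$, and Lemma 2 gives

$$\log T_{\rm con}\ge\Big(\frac N{2m}-6\Big)\log(1+b)-\log32.$$

When $N<2m$, this bound holds trivially on any network. The theorem follows from $m\le C\sqrt{\alpha P\log(\tau+1)}$ and

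$$\tfrac{\varepsilon^2}2\log(\tau+1)\le\log(1+b)\le\log(\tau+1).\qquad∎$$

### E. The Example of Section V

*Proof of Proposition 1.* Take the folded network with $N=2nm$. Reflection symmetry gives $y_t=0$.

We have $|f_\pm'|\le1/4$ and $0\le f_\pm''\le1/4$, so a gradient step of size at most $4$ preserves $[-2,2]$. Suppose that the history lies in this interval. Then every factor

$$1+\lambda g^k_{t-\tau}(x^i_{t-\tau+r}-x^i_{t-\tau})$$

lies in $[0,2]$. Each predicted model is therefore a gradient step from $x^k_{t-\tau}$ of size in $[0,2\eta\tau]$. The agent's own gradient can be absorbed in its diagonal term as a step of size at most $2\eta$. By induction, all iterates stay in $[-2,2]$.

Put $a=\eta/(6(\tau+1))$ and $T=\lceil2/a\rceil$. Suppose, for a contradiction, that $|x_t^i|\le1$ for all $i$ and all $t\le T$. On the right arm, $-g_t^i\ge1/6$. Unreliable edges stay within an arm, so the predicted gradient terms have the same sign as the agent's own gradient. On that arm we thus have

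$$x_{t+1}\ge A_tx_t+\theta_tSx_{t-\tau}+a(\tau+1)\mathbf1.$$

With $u$ from (4), we claim that $x_t\ge at-4u_t$ on the right arm for $t\le T$. This holds for the initial history. It holds at site $1$ because $aT\le3$ and $u_t(1)\ge1$. At the other sites it follows by induction from the displayed inequality.

At the endpoint we obtain $x_T^{nm}\ge2-4(T+1)\nu$. Since $T+1\le26\tau/\eta$, this exceeds $1$ whenever $\eta>104\tau\nu$, which is a contradiction. The quantity $\nu=K^2\beta^{n-1}$ is exponentially small in $N$, so the proposition follows. ∎
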